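\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumptions}[theorem]{Assumptions}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Convergence Rates of Scaling Algorithms]{Convergence Rates of Scaling Algorithms\\ for Arbitrary Convex Marginal Functionals}
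\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scaling algorithm minimizes an entropic transport cost plus two convex functionals of the marginals of one or several couplings. This article studies its speed for bounded costs and arbitrary convex lower semicontinuous functionals, on arbitrary probability spaces.
When both functionals prescribe unit masses, each half-step contracts the dual gap by the square of Birkhoff's coefficient of the kernel, and this constant is sharp.
If moreover the first marginals are fixed and comparable to log-concave measures on a convex body, and the costs are Lipschitz and semiconcave, each iteration removes a fraction of the gap proportional to the regularization $\eps$. This order is optimal.
Both results apply to iterative Bregman projections for Wasserstein barycenters, with constants independent of the number of measures.
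When the masses are free and the first functional is a sum over the couplings, uniform linear convergence is equivalent to a second-order condition on the optimal value as a function of the masses. This condition holds for almost every feasible choice of masses, but it can fail.
On finite spaces, a variant that matches the masses converges linearly whenever a positive feasible coupling exists.
\end{abstract}

\maketitle

\section{Introduction}

Entropic regularization turns optimal transport into a matrix scaling problem, which Sinkhorn's algorithm solves with two kernel multiplications per iteration. Chizat, Peyr\'e, Schmitzer and Vialard~\cite{CPSV} showed that the same multiplications, interleaved with two proximal steps, apply to problems of the form
\begin{equation}\label{eq:P}\tag{$P_\eps$}
\min_{r}\ J(r):=F_1(r^X)+F_2(r^Y)+\eps\KL(r|K).
\end{equation}
Here $r$ is a family of $n$ couplings with marginals $r^X$ and $r^Y$, the kernel is $K=e^{-c/\eps}$, and $F_1,F_2$ are convex. This \emph{scaling algorithm} is a common tool for unbalanced transport, for barycenters, and for implicit steps of gradient flows with one or several species.

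Its theory is much narrower than its use. In~\cite{CPSV}, a linear rate is proved for one coupling with two Kullback--Leibler (KL) penalties. For general functionals on finite spaces, the bound given after $\ell$ iterations is $O(1/\ell)$. The experiments reported there suggest that convergence is linear more generally, at a speed that does not depend on the size of the grid.

The usual arguments for Sinkhorn's algorithm do not extend to \eqref{eq:P}. They use that the iteration preserves order, or that the dual potentials stay bounded. The first property already fails for the barycenter of three measures, and for a general functional the potentials can even be infinite. We show that neither property is needed. Once the total masses are under control, equality constraints are the worst case among all convex functionals.

\subsection{Previous Works}

\subsubsection{Rates for Sinkhorn's algorithm}
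Three kinds of global bounds are relevant here. The theorem of Birkhoff and Hopf~\cite{Birkhoff,Hopf} gives a linear rate for every bounded cost~\cite{FL}, but this rate is exponentially close to $1$ for small $\eps$. Bounds of order $1/(\eps\ell)$ also hold for every bounded cost~\cite{DGK}. Under geometric hypotheses on the marginals and the cost, linear rates that are polynomial in $\eps$ were obtained by Chizat, Delalande and Va\v{s}kevi\v{c}ius~\cite{CDV}, and by Chiarini, Conforti, Greco and Tamanini~\cite{CCGT}.

\subsubsection{Unbalanced transport}
For one coupling and pointwise divergences, convergence is proved in~\cite{SFVTP}, with a linear rate for KL and power entropies. S\'ejourn\'e, Vialard and Peyr\'e~\cite{SVP} identified the translation of the potentials, which is dual to the total mass, as a slow mode, and designed translation invariant iterations.

\subsubsection{Barycenters and linear constraints}
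For the barycenter algorithm of~\cite{BCCNP}, Kroshnin et al.~\cite{Kroshnin} proved that accuracy $\eta$ is reached after $\tilde O(\eta^{-2})$ iterations. The order $\tilde O(\eta^{-1})$ is achieved in~\cite{DT} by a different algorithm. Peyr\'e~\cite{Peyre} recently gave a general route to $O(1/(\eps\ell))$ bounds for two blocks of linear constraints. Linear rates are known in polyhedral settings through error bounds~\cite{LT}, and for linear constraints with bounded potentials~\cite{Carlier,EL}. Their constants are either implicit or exponential in $1/\eps$. We know of no earlier linear rate for this barycenter algorithm that is polynomial in $\eps$, and of no explicit linear rate valid for arbitrary convex functionals.

\subsubsection{Entropy inequalities}
Our main tool bounds the relative entropy of two couplings by that of their marginals. Inequalities of this kind were used for Sinkhorn's algorithm by Aubin-Frankowski, Korba and L\'eger~\cite{AKL}, with a constant exponential in $1/\eps$, and in~\cite{CCGT,CX}. They are dual forms of reverse hypercontractivity~\cite{MOS,Kamath}. We deduce ours from a variance inequality without any loss in the constant. The two variance inequalities that we use are known: one follows from~\cite{Hopf}, and the other is the Pr\'ekopa argument of~\cite{Delalande,CDV}.

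\subsection{Contributions and Outline}
Costs are bounded throughout. The functionals are convex and lower semicontinuous, and they need not be smooth or local. Section~\ref{sec:generic} sets up the algorithm, and Section~\ref{sec:lifting} proves the entropy inequalities. The main results are the following.

\begin{itemize}
\item If both functionals prescribe unit masses, each iteration contracts the dual gap by $\tanh^4(\Delta/4\eps)$, where $\Delta$ is the largest cross difference of the costs. A bound of order $1/(\eps\ell)$ holds as well (Theorem~\ref{thm:main}). The constants do not depend on the functionals, the spaces, the number of couplings or the starting point.
\item Suppose in addition that the first marginals are fixed and comparable to log-concave measures on a convex body, and that the costs are Lipschitz and semiconcave. Then the contraction factor is $1-\Omega(\eps)$ for every such $F_2$. The rate persists on grids of mesh $O(\eps)$. For arbitrary first marginals, it holds down to their $W_1$ distance from this class (Theorem~\ref{thm:geom}).
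\item If the masses are free and $F_1$ is a sum over the couplings, we give a necessary and sufficient condition for uniform linear convergence (Theorem~\ref{thm:free}). It holds for almost every feasible choice of masses, but not for all.
\item On finite spaces, a variant converges linearly at an explicit rate for all $F_1,F_2$ that admit a positive feasible coupling (Theorem~\ref{thm:matched}).
\end{itemize}
Section~\ref{sec:appli} applies these results to barycenters, unbalanced transport and gradient flows. It also shows that the first rate is sharp and that the second has the optimal order.

\subsection{Notation}
We fix probability spaces $(X,\dd x)$ and $(Y,\dd y)$, and weights $\alpha_1,\dots,\alpha_n>0$ with sum $1$. The mass of a nonnegative function $s$ is $m(s)=\int s$. We write $\KL(s|z)=\int (s\log(s/z)-s+z)$ for functions, and likewise for measures, vectors and numbers. For families we set
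\[
\langle u,s\rangle=\sum_k\alpha_k\int u_ks_k,\qquad \KL(s|z)=\sum_k\alpha_k\KL(s_k|z_k),
\]
and all other operations act componentwise. The unweighted setting of~\cite{CPSV} is recovered by dividing its objective by $n$. We use $0\log0=0$, $\TV(\sigma,\nu)=\frac12\|\sigma-\nu\|_1$ and $\osc f=\sup f-\inf f$. With $\bar s=s/m(s)$, one has
\begin{equation}\label{eq:split}
\KL(s|z)=m(s)\KL(\bar s|\bar z)+\KL(m(s)|m(z)).
\end{equation}
The classical theorems that we use are stated in Appendix~\ref{sec:reminders}.

\section{Generic Problem and Scaling Algorithm}\label{sec:generic}

\subsection{Formulation}
The following hypotheses are always in force.

\begin{assumptions}\label{ass}\hfill
\begin{enumerate}
\item The costs $c_k:X\times Y\to\RR$ are bounded and measurable, $\eps>0$, and $K_k=e^{-c_k/\eps}$.
\item $F_1:L^1_+(X)^n\to\RR\cup\{\infty\}$ and $F_2:L^1_+(Y)^n\to\RR\cup\{\infty\}$ are convex and lower semicontinuous.
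\item There is $r^0\in L^1_+(X\times Y)^n$ with $J(r^0)<\infty$ and $m(r^0_k)>0$ for all $k$.
\end{enumerate}
\end{assumptions}

Problem \eqref{eq:P} then has a unique minimizer $r^\star$ (Appendix~\ref{sec:existence}). We set
\[
\Delta=\max_k\sup_{x,x',y,y'}\big(c_k(x,y')+c_k(x',y)-c_k(x,y)-c_k(x',y')\big),
\qquad \tau=\tanh\frac{\Delta}{4\eps}.
\]
Thus $\tau<1$ is Birkhoff's coefficient. Let $\Kk$ and $\Kk^\top$ be the integral operators with kernel $K$, and let $\prox_F(z)=\argmin_s F(s)+\eps\KL(s|z)$. Starting from any $b^{(0)}\in L^1_+(Y)^n$ with nonzero components, the scaling algorithm reads
\begin{equation}\label{eq:S}\tag{S}
a^{(\ell+1)}=\frac{\prox_{F_1}(\Kk b^{(\ell)})}{\Kk b^{(\ell)}},\qquad
b^{(\ell+1)}=\frac{\prox_{F_2}(\Kk^\top a^{(\ell+1)})}{\Kk^\top a^{(\ell+1)}}.
\end{equation}
We call these two half-steps the $a$-update and the $b$-update. The coupling of a pair $(a,b)$ is $r_k(x,y)=a_k(x)K_k(x,y)b_k(y)$, and $r^{(\ell)}$ denotes the coupling of $(a^{(\ell)},b^{(\ell)})$.

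\subsection{The Dual Gap}
Scalings may vanish or be unbounded, so the dual objective needs some care. Let
\[
\Dd_1=\{s\in L^1_+(X)^n: F_1(s)<\infty,\ \KL(s|1)<\infty\},
\]
and define $\Dd_2$ in the same way. By Jensen's inequality, $J(\gamma)<\infty$ implies $\gamma^X\in\Dd_1$ and $\gamma^Y\in\Dd_2$.

\begin{definition}
A scaling $a\in L^1_+(X)^n$ with nonzero components is \emph{admissible} if $s\log a$ is integrable for all $s\in\Dd_1$ and
\[
A(a):=\inf_{s\in\Dd_1}F_1(s)+\eps\langle\log a,s\rangle>-\infty .
\]
We then set $G_1(s)=F_1(s)+\eps\langle\log a,s\rangle-A(a)\ge0$. Admissibility of $b$, the number $B(b)$ and the function $G_2$ are defined symmetrically. The \emph{dual value} and the \emph{gap} of an admissible pair are
\[
D(a,b)=A(a)+B(b)-\eps\langle a\otimes b-1,K\rangle,\qquad \delta(a,b)=J(r^\star)-D(a,b).
\]
\end{definition}

The next lemma is the optimality condition of a proximal step. It is proved in Appendix~\ref{sec:existence}.

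\begin{lemma}\label{lem:prox}
Let $b\in L^1_+(Y)^n$ have nonzero components. The $a$-update is well defined and yields an admissible $a$. The coupling $r$ of $(a,b)$ satisfies $r^X\in\Dd_1$ and $G_1(r^X)=0$. The symmetric statement holds for the $b$-update.
\end{lemma}

For $\ell\ge1$ we can therefore define $\delta_\ell=\delta(a^{(\ell)},b^{(\ell)})$ and $\delta_{\ell+1/2}=\delta(a^{(\ell+1)},b^{(\ell)})$.

\begin{proposition}
Let $(a,b)$ be admissible, with coupling $r$. Every $\gamma$ with marginals in $\Dd_1\times\Dd_2$ satisfies
\begin{equation}\label{eq:gap}
J(\gamma)-D(a,b)=G_1(\gamma^X)+G_2(\gamma^Y)+\eps\KL(\gamma|r).
\end{equation}
In particular $\eps\KL(r^\star|r)\le\delta(a,b)$. If $\sigma=\prox_{F_2}(\Kk^\top a)$ and $b^+=\sigma/\Kk^\top a$, then the gain of the $b$-update is
\begin{equation}\label{eq:gain}
\Gamma:=\delta(a,b)-\delta(a,b^+)=G_2(\sigma)+\eps\KL(\sigma|r^Y),
\end{equation}
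where $G_2$ is associated with $b$. The symmetric identity holds for the $a$-update.
\end{proposition}

\begin{proof}
The functions $\gamma^X\log a$ and $\gamma^Y\log b$ are integrable, so
\[
\KL(\gamma|K)=\KL(\gamma|r)+\langle\log a,\gamma^X\rangle+\langle\log b,\gamma^Y\rangle-\langle a\otimes b-1,K\rangle .
\]
This gives \eqref{eq:gap}. By Lemma~\ref{lem:prox}, $B(b^+)=F_2(\sigma)+\eps\langle\log b^+,\sigma\rangle$. Hence
\[
D(a,b^+)-D(a,b)=G_2(\sigma)+\eps\langle\log(b^+/b),\sigma\rangle-\eps\langle1,\sigma-r^Y\rangle .
\]
Since $b^+/b=\sigma/r^Y$ where $\sigma>0$, this is \eqref{eq:gain}.
\end{proof}

These identities suggest the strategy. After an $a$-update, we test \eqref{eq:gap} with a coupling $\gamma$ whose marginals are $r^X$ and $\sigma$. The term $G_1$ vanishes, and $G_2(\sigma)$ appears in both identities. It remains to compare $\KL(\gamma|r)$ with $\KL(\sigma|r^Y)$, and this no longer involves $F_1$ or $F_2$.

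\section{Lifting Inequalities}\label{sec:lifting}

In this section we fix one cost $c$ and drop the index $k$. For a probability measure $\mu$ on $X$ and a nonzero $b\in L^1_+(Y)$, let
\[
P_b(x,\dd y)=\frac{K(x,y)b(y)\,\dd y}{(\Kk b)(x)},\qquad \pi_{\mu,b}(\dd x,\dd y)=\mu(\dd x)P_b(x,\dd y),
\]
and let $\nu_{\mu,b}$ be the second marginal of $\pi_{\mu,b}$.

\subsection{Variance Inequalities}

\begin{definition}
We denote by $\kappa(\mu)$ the least $\kappa\ge1$ such that, for all $b$ and all bounded $g:Y\to\RR$,
\begin{equation}\label{eq:var}
\Var_{\nu_{\mu,b}}(g)\le\kappa\int\Var_{P_b(x,\cdot)}(g)\,\mu(\dd x).
\end{equation}
\end{definition}

With $P=P_b$ and $\nu=\nu_{\mu,b}$, the law of total variance reads
\begin{equation}\label{eq:total}
\Var_\nu(g)=\Var_\mu(Pg)+\int\Var_{P(x,\cdot)}(g)\,\mu(\dd x).
\end{equation}

\begin{proposition}\label{prop:hopf}
One has $\Var_\mu(Pg)\le\tau^2\Var_\nu(g)$. Hence $\kappa(\mu)\le1/(1-\tau^2)$ for every $\mu$.
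\end{proposition}

\begin{proof}
Let $M=e^{\Delta/\eps}$. If $M=1$ then $Pg$ is constant, so assume $M>1$. The density of $P(x,\cdot)$ with respect to $P(x',\cdot)$ has mean $1$ and takes values in some interval $[l,lM]$. Bounding $(t-1)_+$ by its chord on this interval gives
\[
\TV(P(x,\cdot),P(x',\cdot))\le\frac{(1-l)(lM-1)}{l(M-1)}\le\frac{\sqrt M-1}{\sqrt M+1}=\tau .
\]
Thus $\osc Pg\le\tau\osc g$. The same holds for the adjoint $P^*$, the conditional expectation given $y$. Let $g$ be bounded, with mean $0$ and norm $1$ in $L^2(\nu)$. Jensen's inequality for the spectral measure of the nonnegative operator $P^*P$ gives
\[
\|Pg\|_{L^2(\mu)}^{2j}\le\int g\,(P^*P)^jg\,\dd\nu\le\tau^{2j}\osc g .
\]
Take $j$-th roots and let $j\to\infty$. The second claim follows from \eqref{eq:total}.
\end{proof}

The constant is far smaller in a geometric setting.

\begin{assumptions}\label{ass:geom}
$X\subset\RR^d$ is a convex body of diameter $R$. There are $L>0$ and $\xi\ge0$ such that, for all $k$ and $y$, the function $c_k(\cdot,y)$ is $L$-Lipschitz and $c_k(\cdot,y)-\frac\xi2|\cdot|^2$ is concave.
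\end{assumptions}

Given $\Theta\ge1$, call a probability measure on $X$ \emph{$\Theta$-regular} if it has the form $w\omega$, where $\omega$ has a log-concave Lebesgue density and $\sup w\le\Theta\inf w$. Set
\[
S=LR+\tfrac12\xi R^2,\qquad \kappa_\eps=1+\frac{e\,\Theta S}{\eps}.
\]
Since $\Delta\le2LR$, we have $\kappa_\eps\ge\Delta/\eps$.

\begin{proposition}\label{prop:prekopa}
Under Assumptions~\ref{ass:geom}, a $\Theta$-regular measure $\mu$ satisfies $\kappa(\mu)\le\kappa_\eps$. If $T:X\to X$ is measurable and $|T(x)-x|\le h$ for all $x$, then $\kappa(T_\#\mu)\le e^{4Lh/\eps}\kappa_\eps$.
\end{proposition}

\begin{proof}
We follow~\cite{Delalande,CDV}. Fix $b$, a bounded $g$ and $x_0\in X$. Write $P=P_b$ and $v(x)=\Var_{P(x,\cdot)}(g)$. By H\"older's inequality, the function
\[
\psi(t,x)=\eps\log\int e^{tg(y)-c(x,y)/\eps}\,b(y)\,\dd y+\tfrac\xi2|x-x_0|^2
\]
is jointly convex. At $t=0$ it satisfies $\partial_t\psi=\eps Pg$, $\partial_t^2\psi=\eps v$ and $\osc\psi\le S$.

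By Pr\'ekopa's theorem, $t\mapsto\log\int e^{-\psi(t,\cdot)/S}\dd\omega$ is concave. Let $\tilde\omega$ be the probability measure proportional to $e^{-\psi(0,\cdot)/S}\omega$. Differentiating twice at $t=0$ gives
\[
\Var_{\tilde\omega}(Pg)\le\frac S\eps\int v\,\dd\tilde\omega .
\]
The density $\dd\mu/\dd\tilde\omega$ varies by a factor at most $e\Theta$. Hence $\Var_\mu(Pg)\le(e\Theta S/\eps)\int v\,\dd\mu$, and \eqref{eq:total} gives the first claim.

For the second claim, $P(T(x),\cdot)$ and $P(x,\cdot)$ agree up to a factor $e^{2Lh/\eps}$. Since $\Var_\lambda(g)=\min_t\int(g-t)^2\dd\lambda$, each side of \eqref{eq:var} changes by at most this factor when $\mu$ is replaced by $T_\#\mu$.
\end{proof}

\subsection{From Variance to Entropy}
Inequality \eqref{eq:var} is a Hessian bound in the potentials. We integrate it along the curve whose \emph{marginal} moves on a straight line, and along this curve nothing is lost.

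\begin{lemma}\label{lem:finite}
Split $\RR^I$ into blocks, and let $\Sigma$ be the set of vectors whose blocks are positive probability vectors. Let $E:\RR^I\to\RR$ be smooth, with $\nabla E(g)\in\Sigma$ for all $g$, and with $E(g)-\sum_i\max g_i$ bounded, where $i$ runs over the blocks. Assume that
\[
\nabla^2E(g)[f,f]\ge\kappa^{-1}\sum_i\Var_{\nabla_iE(g)}(f_i)\qquad\text{for all }f,g.
\]
Then $\nabla E$ is a diffeomorphism from $\RR^I$ modulo blockwise constants onto $\Sigma$. If $\nu=\nabla E(g_0)$ and $\sigma\in\Sigma$, the conjugate $H=E^*$ satisfies
\begin{equation}\label{eq:smooth}
H(\sigma)\le H(\nu)+g_0\cdot(\sigma-\nu)+\kappa\KL(\sigma|\nu).
\end{equation}
\end{lemma}

\begin{proof}
For $\sigma\in\Sigma$, the function $E(g)-g\cdot\sigma$ is invariant under blockwise constants. On the quotient it is coercive and has a positive definite Hessian. This proves the first claim.

Let $\nu_t=\nu+t(\sigma-\nu)$, and let $g_t$ be a smooth curve with $\nabla E(g_t)=\nu_t$. Put $\phi(t)=H(\nu_t)$ and $v_t=\sum_i\Var_{\nu_{t,i}}(\dot g_{t,i})$. Then $\phi'(t)=g_t\cdot(\sigma-\nu)$ and
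\[
\phi''(t)=\dot g_t\cdot(\sigma-\nu)=\nabla^2E(g_t)[\dot g_t,\dot g_t]\ge v_t/\kappa .
\]
Each block of $\sigma-\nu$ sums to zero. The Cauchy--Schwarz inequality therefore gives $\phi''(t)^2\le v_t\chi_t$, where
\[
\chi_t=\sum_{j=1}^I\frac{(\sigma_j-\nu_j)^2}{\nu_{t,j}}=\frac{\dd^2}{\dd t^2}\KL(\nu_t|\nu).
\]
Hence $\phi''(t)\le\kappa\chi_t$. Integrating twice yields \eqref{eq:smooth}.
\end{proof}

\begin{theorem}[Lifting]\label{thm:lift}
Let $\pi=\pi_{\mu,b}$ and $\nu=\nu_{\mu,b}$, and let $\sigma$ be a probability measure with $\KL(\sigma|\nu)<\infty$. There is a coupling $\gamma$ of $\mu$ and $\sigma$ such that
\begin{align}
\KL(\gamma|\pi)&\le\kappa(\mu)\KL(\sigma|\nu),\label{eq:liftA}\\
\KL(\gamma|\pi)&\le\KL(\sigma|\nu)+\tfrac\Delta\eps\TV(\sigma,\nu).\label{eq:liftB}
\end{align}
If Assumptions~\ref{ass:geom} hold and $\hat\mu$ is any $\Theta$-regular measure, one can also require
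\begin{equation}\label{eq:liftC}
\KL(\gamma|\pi)\le2\kappa_\eps\KL(\sigma|\nu)+\tfrac{10L}\eps W_1(\mu,\hat\mu).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Reduction to finite partitions.}
Let $M$ be the smallest of the right-hand sides. The probability measures $\gamma$ with $\KL(\gamma|\pi)\le M$ form a weakly compact subset of $L^1(\pi)$. Replacing $\sigma$ by $(1-t)\sigma+t\nu$ does not increase $M$. Letting $t\to0$ at the end, we may thus assume $\sigma\ge t\nu$ for some $t>0$.

Consider a finite partition $(Y_j)$ of $Y$ with $\nu(Y_j)>0$. The set of $\gamma$ with $\KL(\gamma|\pi)\le M$, first marginal $\mu$, and $\gamma(X\times Y_j)=\sigma(Y_j)$ for all $j$, is weakly compact. Any finite number of such partitions has a common refinement up to $\nu$-null sets. So it suffices to show that each of these sets is nonempty. From now on, $\sigma$ and $\nu$ denote the vectors $(\sigma(Y_j))_j$ and $(\nu(Y_j))_j$. This can only decrease $\KL(\sigma|\nu)$ and $\TV(\sigma,\nu)$.

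\emph{Proof of \eqref{eq:liftA}.}
Identify a vector $g$ with a step function on $Y$, and set
\[
k_j(x)=\int_{Y_j}K(x,y)b(y)\,\dd y,\qquad E(g)=\int\log\Big(\sum_jk_j(x)e^{g_j}\Big)\mu(\dd x).
\]
Then $\partial_jE(g)=\nu_{\mu,be^g}(Y_j)$ and $\nabla^2E(g)[f,f]=\int\Var_{P_{be^g}(x,\cdot)}(f)\,\mu(\dd x)$. So Lemma~\ref{lem:finite} applies with one block, $\kappa=\kappa(\mu)$ and $g_0=0$. Choose $g$ with $\nabla E(g)=\sigma$ and let $\gamma=\pi_{\mu,be^g}$. Then
\[
\KL(\gamma|\pi)=g\cdot\sigma-E(g)+E(0)=H(\sigma)-H(\nu),
\]
and \eqref{eq:smooth} gives \eqref{eq:liftA}.

\emph{Proof of \eqref{eq:liftB}.}
We have $k_j(x)k_{j'}(x')\le e^{\Delta/\eps}k_j(x')k_{j'}(x)$. For nonzero finite measures $\lambda,\lambda'$ on $X$, this gives
\begin{equation}\label{eq:osc}
\osc_j\ \log\frac{\int k_j\,\dd\lambda}{\int k_j\,\dd\lambda'}\le\frac\Delta\eps .
\end{equation}
Every gradient has the form $\partial_jE(g)=e^{g_j}\int k_j\,\dd\lambda$ for such a measure $\lambda$. With the notation of the proof of Lemma~\ref{lem:finite}, it follows that $\osc(g_t-\log(\nu_t/\nu))\le\Delta/\eps$. Hence
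\[
\phi'(t)\le\frac{\dd}{\dd t}\KL(\nu_t|\nu)+\frac\Delta\eps\TV(\sigma,\nu),
\]
which we integrate over $[0,1]$.

\emph{Proof of \eqref{eq:liftC}.}
Write $\kappa=\kappa_\eps$ and $\zeta=LW_1(\mu,\hat\mu)/\eps$. Define $\hat E$ and $\hat H$ as above, with $\hat\mu$ in place of $\mu$. The integrand of $E$ is $L/\eps$-Lipschitz in $x$, so $|E-\hat E|\le\zeta$ and $|H-\hat H|\le\zeta$.

Choose $\hat g$ with $\nabla\hat E(\hat g)=\nu$ and $\hat g\cdot\nu=0$. Since also $\nabla E(0)=\nu$, inequality \eqref{eq:osc} gives $\max_j|\hat g_j|\le\Delta/\eps\le\kappa$. The function $H$ is minimal at $\nu$. By Proposition~\ref{prop:prekopa} and Lemma~\ref{lem:finite} applied to $\hat E$, every $\sigma'\in\Sigma$ satisfies
\begin{equation}\label{eq:defect}
0\le H(\sigma')-H(\nu)\le2\zeta+\hat g\cdot\sigma'+\kappa\KL(\sigma'|\nu).
\end{equation}
Let $v=\Var_\nu(\hat g)$, and first take $\sigma'=(1-\hat g/2\kappa)\nu$. Bounding $\KL$ by $\chi^2$ gives $0\le2\zeta-v/2\kappa+v/4\kappa$, that is $v\le8\kappa\zeta$. Next, the variational formula for $\KL$ and the bound $e^t\le1+t+t^2$ on $[-1,1]$ give
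\[
\hat g\cdot\sigma\le\kappa\KL(\sigma|\nu)+\kappa\log\sum_j\nu_je^{\hat g_j/\kappa}\le\kappa\KL(\sigma|\nu)+8\zeta .
\]
Inserting this in \eqref{eq:defect} with $\sigma'=\sigma$ concludes the proof.
\end{proof}

\section{Convergence Analysis}

We write $\kappa_k(\mu)$ for the constant of \eqref{eq:var} associated with the cost $c_k$.

\subsection{Prescribed Masses}
We say that the problem has \emph{unit masses} if $F_1(s)<\infty$ implies $m(s_k)=1$ for all $k$, and likewise for $F_2$. If only one functional imposes this constraint, it can be added to the other. This leaves \eqref{eq:P} unchanged, but adds $n$ scalar constraints to one proximal step.

\begin{theorem}\label{thm:main}
Assume unit masses. Then $\delta_{j+1/2}\le\tau^2\delta_j$ for $j=1,\frac32,2,\dots$, and $\delta_{3/2}\le\Delta$. For all $\ell\ge1$,
\[
\eps\KL(r^\star|r^{(\ell+1)})\le\delta_{\ell+1}\le\min\Big\{\Delta\,\tau^{4\ell-2},\ \frac{\Delta(\Delta+2\eps)}{4\eps\ell}\Big\}.
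\]
\end{theorem}

\begin{proof}
Consider a pair $(a,b)$ produced by an $a$-update, the other case being symmetric. Let $r$ be its coupling and $\delta$ its gap. Let $\sigma$ be the next proximal point, $\Gamma$ the gain, and $\delta^+=\delta-\Gamma$.

Each $r_k$ is the density of $\pi_{\mu_k,b_k}$ for the probability measure $\mu_k=r_k^X\dd x$, and $\KL(\sigma|r^Y)<\infty$ by \eqref{eq:gain}. Theorem~\ref{thm:lift} provides couplings $\gamma_k$ with marginals $r_k^X$ and $\sigma_k$. Since $G_1(r^X)=0$, identity \eqref{eq:gap} gives
\begin{equation}\label{eq:key}
\delta\le J(\gamma)-D(a,b)=G_2(\sigma)+\eps\KL(\gamma|r).
\end{equation}
Let $\kappa=\max_k\kappa_k(\mu_k)$. By \eqref{eq:liftA}, \eqref{eq:gain} and $G_2\ge0$,
\begin{equation}\label{eq:contract}
J(\gamma)-D(a,b)\le\kappa\Gamma,\qquad\text{hence}\qquad\delta^+\le(1-1/\kappa)\,\delta .
\end{equation}
Proposition~\ref{prop:hopf} gives $1-1/\kappa\le\tau^2$.

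Using \eqref{eq:liftB} in \eqref{eq:key} instead, we get $\delta^+\le\Delta\sum_k\alpha_k\TV(\sigma_k,r_k^Y)\le\Delta$. This proves $\delta_{3/2}\le\Delta$ and the linear bound. By Pinsker's inequality and \eqref{eq:gain}, it also gives
\[
(\delta^+)^2\le\tfrac12\Delta^2\KL(\sigma|r^Y)\le M(\delta-\delta^+),\qquad M=\frac{\Delta^2}{2\eps}.
\]
If $\delta^+>0$, it follows that $1/\delta^+-1/\delta\ge1/(M+\delta^+)\ge1/(M+\Delta)$. Summing over $2\ell$ half-steps gives $\delta_{\ell+1}\le(M+\Delta)/2\ell$.
\end{proof}

When both functionals are equality constraints, $G_2(\sigma)=0$, and the contraction in \eqref{eq:contract} is equivalent to the lifting inequality \eqref{eq:liftA}. In this sense Sinkhorn's algorithm is the worst case.

\subsection{Rates Polynomial in the Regularization}
The constant in \eqref{eq:contract} depends only on the first marginals. No geometric hypothesis on $Y$, on $F_2$ or on the solution is therefore needed.

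\begin{theorem}\label{thm:geom}
Assume unit masses and Assumptions~\ref{ass:geom}. Let $F_1$ be the constraint $s_k\,\dd x=\mu_k$ for all $k$, and let $\hat\mu_1,\dots,\hat\mu_n$ be $\Theta$-regular. The following bounds hold for all $\ell\ge1$.
\begin{enumerate}
\item If $\mu_k=(T_k)_\#\hat\mu_k$ for maps $T_k:X\to X$ with $|T_k(x)-x|\le h$, where $h=0$ is allowed, then
\[
\delta_{\ell+1}\le\Delta\Big(1-\frac{e^{-4Lh/\eps}\,\eps}{\eps+e\,\Theta S}\Big)^{\ell}.
\]
\item For arbitrary $\mu_k$,
\[
\delta_{\ell+1}\le\Delta\Big(1-\frac{\eps}{2(\eps+e\,\Theta S)}\Big)^{\ell}+10L\sum_k\alpha_kW_1(\mu_k,\hat\mu_k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\delta_{3/2}\le\Delta$, no update increases the gap, and there are $\ell$ updates of $b$ between $\delta_{3/2}$ and $\delta_{\ell+1}$. Claim (1) follows from \eqref{eq:contract} and Proposition~\ref{prop:prekopa}.

For (2), let $\eta$ be the last term of the bound. Inserting \eqref{eq:liftC} in \eqref{eq:key} gives $\delta\le2\kappa_\eps\Gamma+\eta$. Thus each $b$-update satisfies $\delta^+-\eta\le(1-1/2\kappa_\eps)(\delta-\eta)$.
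\end{proof}

\subsection{Free Masses}
We now drop the unit mass assumption. We suppose instead that
\begin{equation}\label{eq:sum}
F_1(s)=\sum_k\alpha_kF_{1,k}(s_k),
\end{equation}
where each $F_{1,k}$ is convex and lower semicontinuous. The functional $F_2$ remains arbitrary. For $\theta\in(0,\infty)^n$, let $J_\theta$ be the objective obtained by replacing $F_1$ with
\[
F_1^\theta(s)=\sum_k\alpha_k\theta_kF_{1,k}(s_k/\theta_k),
\]
and let $V(\theta)=\inf J_\theta\in\RR\cup\{\infty\}$. If $F_{1,k}$ is a $\varphi$-divergence from a density $p_k$, this amounts to replacing $p_k$ by $\theta_kp_k$. The function $V$ is convex, because $J_\theta(r)$ is jointly convex in $(\theta,r)$. Write $\one=(1,\dots,1)$.

\begin{theorem}\label{thm:free}
Under \eqref{eq:sum}, the following are equivalent.
\begin{enumerate}
\item There are $C\ge0$ and $\varrho\in(0,\frac12)$ such that
\[
V(\one+2z)+V(\one)\le2V(\one+z)+C|z|^2\qquad\text{for }|z|\le\varrho .
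\]
\item For every $\bar\delta>0$, there is $q<1$ such that one iteration of \eqref{eq:S} multiplies by at most $q$ the gap of every admissible pair whose gap is at most $\bar\delta$.
\item The property in \textup{(2)} holds for some $\bar\delta>0$.
\end{enumerate}
In this case $\delta_\ell$ and $\KL(r^\star|r^{(\ell)})$ decay geometrically from every initialization.
\end{theorem}

\begin{proof}
\emph{Preliminaries.}
By \eqref{eq:sum}, $A(a)=\sum_k\alpha_kA_k(a_k)$ and $G_1=\sum_k\alpha_kG_{1,k}$, with $G_{1,k}\ge0$. For an admissible pair $w=(a,b)$, let $\bA(w)=(\alpha_kA_k(a_k))_k\in\RR^n$. For $\theta=\one+z$, identity \eqref{eq:gap} becomes
\begin{equation}\label{eq:gaptheta}
J_\theta(\gamma)=D(w)+\bA(w)\cdot z+\sum_k\alpha_k\theta_kG_{1,k}(\gamma_k^X/\theta_k)+G_2(\gamma^Y)+\eps\KL(\gamma|r).
\end{equation}
Consequently
\begin{equation}\label{eq:weak}
V(\one+z)-V(\one)\ge\bA(w)\cdot z-\delta(w).
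\end{equation}
Call $w$ \emph{bounded} if $\log a$ and $\log b$ are bounded. By strong duality, the left side of \eqref{eq:weak} is the supremum of the right side over bounded admissible pairs.

Suppose that $\delta(w)\le\bar\delta$. By \eqref{eq:gap}, $\eps\KL(r^0|r)\le J(r^0)-J(r^\star)+\bar\delta$. By \eqref{eq:split}, the masses $m(r_k)$ then lie in a compact subset of $(0,\infty)$ that does not depend on $w$. The same holds for the coupling $r^+$ obtained after either update. So, by \eqref{eq:gain} and \eqref{eq:split}, there is $c_0>0$ independent of $w$ such that the gain of this update satisfies
\begin{equation}\label{eq:mass}
\Gamma\ge c_0\sum_k\Big(\frac{m(r_k^+)}{m(r_k)}-1\Big)^2 .
\end{equation}

\emph{(1) implies (2).}
The $a$-update does not increase the gap. Let $w$ be the pair that it produces, with coupling $r$ and gap $\delta\le\bar\delta$. Let $\sigma$ and $\Gamma$ belong to the next $b$-update. Put $\theta_k=m(\sigma_k)/m(r_k)$ and $z=\theta-\one$, so that $\Gamma\ge c_0|z|^2$. If $|z|>\varrho$, then $\Gamma\ge(c_0\varrho^2/\bar\delta)\,\delta$, which is enough.

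Assume now $|z|\le\varrho$, and let $\kappa=1/(1-\tau^2)$. Apply Theorem~\ref{thm:lift} to the normalizations of $r_k$ and $\sigma_k$, and multiply the resulting coupling by $m(\sigma_k)$. This yields $\gamma_k$ with marginals $\theta_kr_k^X$ and $\sigma_k$. By \eqref{eq:split}, $\KL(\gamma|r)\le\kappa\KL(\sigma|r^Y)$. Since $G_{1,k}(r_k^X)=0$, identity \eqref{eq:gaptheta} gives
\[
V(\one+z)-V(\one)\le\bA(w)\cdot z-\delta+\kappa\Gamma .
\]
Combining this with \eqref{eq:weak} at $2z$ and with (1), we obtain
\[
2\bA(w)\cdot z-\delta\le V(\one+2z)-V(\one)\le2\bA(w)\cdot z-2\delta+2\kappa\Gamma+C|z|^2 .
\]
Hence $\delta\le(2\kappa+C/c_0)\Gamma$, which proves (2). Clearly (2) implies (3), and (2) gives the last assertion by taking $\bar\delta>\delta_1$.

\emph{(3) implies (1).}
Run \eqref{eq:S} from a pair $w$ with $\delta(w)\le\bar\delta$. The gain $\Gamma$ of an $a$-update is the sum over $k$ of the terms
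\[
\alpha_k\big(A_k(a_k^+)-A_k(a_k)-\eps\,m(r_k^+)+\eps\,m(r_k)\big).
\]
Each term is nonnegative, by the computation leading to \eqref{eq:gain}. In view of \eqref{eq:mass} and $\Gamma\le\bar\delta$, this update moves $\bA$ by $O(\sqrt\Gamma)$. After $\ell$ iterations, $\Gamma\le q^\ell\delta(w)$. So $\bA$ converges to a limit $\bA_\infty$ with $|\bA_\infty-\bA(w)|\le C_1\sqrt{\delta(w)}$, where $C_1$ does not depend on $w$. Passing to the limit in \eqref{eq:weak} shows that $\bA_\infty\in\partial V(\one)$.

Fix $z$ with $|z|<\frac12$ and $4C_1|z|\le\sqrt{\bar\delta}$. We may assume that $v_1=V(\one+z)-V(\one)$ is finite. Let $v'\le v_1$ be the directional derivative of $V$ at $\one$ along $z$. Pairs with $\delta(w)\le\bar\delta$ exist by strong duality, and $\bA_\infty\cdot z\le v'$, so $v'$ is finite. The function $\Psi(w)=2\bA(w)\cdot z-\delta(w)$ satisfies
\begin{equation}\label{eq:psi}
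\Psi(w)\le2v'+2C_1|z|\sqrt{\delta(w)}-\delta(w)\qquad\text{if }\delta(w)\le\bar\delta .
\end{equation}
The right side is at most $2v'+C_1^2|z|^2$. When $\delta(w)=\bar\delta$, it is at most $2v'-\bar\delta/2$.

It remains to bound $\Psi$ on pairs with a larger gap. For $t\in(0,1)$, strong duality at $\one+tz$ provides a bounded admissible $w_t$ with $t\bA(w_t)\cdot z-\delta(w_t)\ge tv'-t^2$. Together with \eqref{eq:weak}, this gives
\[
(1-t)\,\delta(w_t)\le t(v_1-v'+t),\qquad \bA(w_t)\cdot z\ge v'-t .
\]
For small $t$ we thus have $\delta(w_t)<\bar\delta$ and $\Psi(w_t)>2v'-\bar\delta/2$.

Let $w$ be bounded and admissible with $\delta(w)>\bar\delta$, and join $w_t$ to $w$ by a segment in the variables $(\log a,\log b)$. On this segment, $\delta$ is finite, convex and lower semicontinuous, hence continuous. So it takes the value $\bar\delta$. The function $\Psi$ is concave on the segment, because $\one+2z$ is positive. It follows that $\Psi(w)\le2v'-\bar\delta/2$. Strong duality at $\one+2z$ now gives
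\[
V(\one+2z)-V(\one)\le2v'+C_1^2|z|^2\le2v_1+C_1^2|z|^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ae}
Assume \eqref{eq:sum}. For Lebesgue almost every $\theta$ such that $J_\theta$ satisfies Assumptions~\ref{ass}, the iterations \eqref{eq:S} for $J_\theta$ converge linearly from every initialization.
\end{corollary}

\begin{proof}
The boundary of the convex set $\{V<\infty\}$ is negligible. By Alexandrov's theorem, $V$ has a second-order expansion at almost every interior point $\theta$. The value function attached to $J_\theta$ is $\theta'\mapsto V(\theta\theta')$, so it then satisfies condition (1).
\end{proof}

\begin{example}\label{ex:slow}
Exceptional masses do exist. Let $n=1$, let $X$ and $Y$ be single points, and let $c=0$. Take for $F_1$ the constraint $s=1$, and let $F_2(s)=|s-1|^{3/2}$. Then $V(\theta)=|\theta-1|^{3/2}+\eps\KL(\theta|1)$ violates condition (1). So uniform linear convergence can fail even for $\varphi$-divergences on finite spaces.
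\end{example}

\section{Algorithm for Discrete Measures}

The obstruction of Theorem~\ref{thm:free} disappears if the two proximal steps are made to agree on the masses. In this section, $X$ and $Y$ are finite, $\dd x$ and $\dd y$ charge every point, and the feasible coupling $r^0$ is positive. We assume neither unit masses nor \eqref{eq:sum}.

Let $F(s,\sigma)=F_1(s)+F_2(\sigma)$ if $m(s_k)=m(\sigma_k)$ for all $k$, and $F(s,\sigma)=\infty$ otherwise. Given positive scalings $(a,b)$, one \emph{mass-matched} iteration reads
\begin{equation}\label{eq:M}\tag{M}
\begin{gathered}
(s,\sigma)=\argmin\ F(s,\sigma)+\frac\eps2\KL\Big(s\,\Big|\,\frac{\Kk b}a\Big)+\frac\eps2\KL\Big(\sigma\,\Big|\,\frac{\Kk^\top a}b\Big),\\
a^+=\sqrt{\frac{a\,s}{\Kk b}},\qquad b^+=\sqrt{\frac{b\,\sigma}{\Kk^\top a}} .
\end{gathered}
\end{equation}
This combines the symmetric updates of matrix scaling~\cite{KRU} with a mass correction in the spirit of~\cite{SVP}. Like \eqref{eq:S}, it uses two kernel multiplications. If $t\in\RR^n$ is such that $\prox_{2F_1}(e^t\Kk b/a)$ and $\prox_{2F_2}(e^{-t}\Kk^\top a/b)$ have equal masses, these two points form the minimizer. The search for $t$ does not involve the kernel.

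Define $\tilde D$ and $\tilde\delta$ like $D$ and $\delta$, with $A(a)+B(b)$ replaced by
\[
\inf_{s,\sigma}\ F(s,\sigma)+\eps\langle\log a,s\rangle+\eps\langle\log b,\sigma\rangle .
\]
Let $G(s,\sigma)\ge0$ be the excess of this expression over its infimum.

\begin{theorem}\label{thm:matched}
In the setting of this section, the iterates of \eqref{eq:M} are positive, the gap $\tilde\delta_1$ is finite, and
\[
\eps\KL(r^\star|r^{(\ell+1)})\le\tilde\delta_{\ell+1}\le\Big(\frac{1+\tau}2\Big)^\ell\tilde\delta_1 .
\]
\end{theorem}

\begin{proof}
Apply the argument of Appendix~\ref{sec:existence} to $F$, with $\eps/2$ in place of $\eps$. It shows that $(s,\sigma)$ is positive and attains the infimum defining $\tilde D(a^+,b^+)$. In particular $\tilde\delta_1<\infty$.

Let $(a,b)$ have a finite gap $\tilde\delta$ and coupling $r$. As in \eqref{eq:gap},
\begin{equation}\label{eq:gapM}
J(\gamma)-\tilde D(a,b)=G(\gamma^X,\gamma^Y)+\eps\KL(\gamma|r),
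\end{equation}
which gives the first inequality. We have $a^+/a=\sqrt{s/r^X}$ and $b^+/b=\sqrt{\sigma/r^Y}$. By the Cauchy--Schwarz inequality, $m(r_k^+)\le m(s_k)=m(\sigma_k)$. With $Q=\KL(s|r^X)+\KL(\sigma|r^Y)$, it follows that
\[
\Gamma:=\tilde D(a^+,b^+)-\tilde D(a,b)\ge G(s,\sigma)+\tfrac\eps2Q .
\]

By Proposition~\ref{prop:hopf}, every normalized scaling of $K_k$ satisfies
\[
\Var(f\oplus g)\ge(1-\tau)(\Var f+\Var g).
\]
So Lemma~\ref{lem:finite} applies, with two blocks and $\kappa=1/(1-\tau)$, to $E(f,g)=\log\int e^{f\oplus g}\,\bar r_k$. Choose $(f,g)$ such that the normalization of $e^{f\oplus g}r_k$ has marginals $\bar s_k$ and $\bar\sigma_k$, and let $\gamma_k$ be its multiple of mass $m(s_k)$. By \eqref{eq:smooth} and \eqref{eq:split}, $\KL(\gamma|r)\le Q/(1-\tau)$. Then \eqref{eq:gapM} gives $\tilde\delta\le2\Gamma/(1-\tau)$, which is the stated contraction.
\end{proof}

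\section{Applications}\label{sec:appli}

\subsection{Wasserstein Barycenters}

\subsubsection{Rates}
Let $\mu_k=p_k\,\dd x$ be probability measures with $\KL(p_k|1)<\infty$. This is no restriction, since one may take $\dd x=\sum_k\alpha_k\mu_k$. The iterative Bregman projections of~\cite{BCCNP} are
\[
a_k\leftarrow\frac{p_k}{\Kk_kb_k},\qquad \hat\sigma\leftarrow\prod_k(\Kk_k^\top a_k)^{\alpha_k},\qquad b_k\leftarrow\frac{\hat\sigma}{\Kk_k^\top a_k}.
\]
Let $F_1$ be the constraint $s=p$, and let $F_2$ be the constraint that all components equal one probability density. Then \eqref{eq:S} is the iteration above, with $\hat\sigma$ divided by its mass. This division multiplies all the $b_k$ by a common constant, which cancels at the next step. So both algorithms produce the same normalized barycenters $\sigma^{(\ell)}$. Let $\sigma^\star$ be the common second marginal of the $r^\star_k$.

\begin{corollary}\label{cor:bary}
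For bounded costs and $\ell\ge1$, one has $\KL(\sigma^\star|\sigma^{(\ell+1)})\le(\Delta/\eps)\,\tau^{4\ell-2}$.

Suppose moreover that $X$ is a convex body of diameter $R$, that $Y\subset X$ and that $c_k(x,y)=|x-y|^2$. Let each $\mu_k$ be the image of a $\Theta$-regular measure under a map of $X$ to itself that moves points by at most $h\ge0$. With $\kappa=e^{8Rh/\eps}(1+3e\,\Theta R^2/\eps)$,
\[
\KL(\sigma^\star|\sigma^{(\ell+1)})\le\frac{2R^2}\eps\Big(1-\frac1\kappa\Big)^\ell .
\]
If in addition $\dd y$ is uniform on a set $Y$ of $N$ points, then
\[
\sum_k\alpha_kW_2^2(\mu_k,\sigma^{(\ell+1)})\le\min_\sigma\sum_k\alpha_kW_2^2(\mu_k,\sigma)+\eps\log N+2R^2\kappa\Big(1-\frac1\kappa\Big)^{\ell-1},
\]
where the minimum is over probability measures on $Y$.
\end{corollary}

\begin{proof}
Taking marginals decreases $\KL$. The first two bounds thus follow from Theorems~\ref{thm:main} and~\ref{thm:geom}, with $L=2R$, $\xi=2$ and $\Delta\le2R^2$.

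For the last one, \eqref{eq:contract} provides couplings $\gamma_k$ of $\mu_k$ and $\sigma^{(\ell+1)}$ with
\[
J(\gamma)-J(r^\star)\le\kappa\,\delta_{\ell+1/2}\le\kappa\Delta(1-1/\kappa)^{\ell-1}.
\]
On feasible couplings, $J(\gamma)-\langle c,\gamma\rangle$ equals a constant plus $\eps$ times an average of the entropies $\KL(\gamma_k(\cdot|x)\,|\,\dd y)$. These lie in $[0,\log N]$.
\end{proof}

Take $\eps=\eta/(2\log N)$ and $h\le\eps/R$. For such inputs, the unregularized barycenter problem is then solved to accuracy $\eta$ in $\tilde O(\Theta R^2/\eta)$ iterations. The bound of~\cite{Kroshnin}, which holds for arbitrary inputs, is quadratic in $1/\eta$.

\subsubsection{Sharpness}

\begin{proposition}
Consider the barycenter problem with $n=2$, equal weights, equal costs and $\mu_1=\mu_2=\mu=\dd x$. Let $P=P_1$, and let $\rho$ be the norm of $P$ on the functions of mean zero in $L^2(\nu_{\mu,1})$. If $\rho>0$, then for every $\ell\ge1$ the supremum of $\delta_{\ell+3/2}/\delta_{3/2}$ over initializations is at least $\rho^{4\ell}$. Moreover:
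\begin{enumerate}
\item $\rho=\tau$ if $X=Y=\{0,1\}$ with uniform measures and $c(x,y)=\frac\Delta2|x-y|$;
\item $\rho^4\ge1-12\eps$ if $X=Y=[0,1]$ with Lebesgue measures and $c(x,y)=|x-y|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $b$ be a constant multiple of $(e^g,e^{-g})$, with $g$ bounded. For $g=0$, the coupling after the $a$-update is feasible and the gap vanishes by \eqref{eq:gap}. Computing $D$ then shows that in general the gap after the $a$-update is
\[
\frac\eps2\int\log(Pe^g\,Pe^{-g})\,\dd\mu=\frac\eps2\int\Var_{P(x,\cdot)}(g)\,\mu(\dd x)+O(\|g\|_\infty^3).
\]
The next $b$ has the same form, with
\[
g^+=\frac12\log\frac{P^*(1/Pe^{-g})}{P^*(1/Pe^{g})}=P^*Pg+O(\|g\|_\infty^2).
\]
The operator $P^*P$ has a bounded kernel. It is therefore compact, and has a bounded eigenfunction $g_0$ of mean zero with eigenvalue $\rho^2\in(0,1)$. Starting from $g=tg_0$ and letting $t\to0$ proves the first claim.

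In case (1), $\rho=(1-e^{-\Delta/2\eps})/(1+e^{-\Delta/2\eps})=\tau$. In case (2), the law of $|y-x|$ given $x$ is a mixture of truncated half-Gaussians, so $\int|x-y|^2\dd\pi_{\mu,1}\le\eps/2$. The mean conditional variance of $x$ given $y$ is thus at most $\eps/2$, while $\Var x=1/12$. Hence $1-\rho^2\le6\eps$.
\end{proof}

So the factor $\tau^4$ per iteration in Theorem~\ref{thm:main} and the order $\eps$ in Theorem~\ref{thm:geom} cannot be improved, even for barycenters of two measures.

\subsection{Unbalanced Transport and Gradient Flows}
In the applications of~\cite[Section 5]{CPSV}, the functional $F_1$ is a sum of divergences from given densities, so \eqref{eq:sum} holds. Under Assumptions~\ref{ass}, Corollary~\ref{cor:ae} gives linear convergence of the original iterations, in the continuous setting, for almost every feasible choice of the masses of these densities. This includes total variation and range penalties, unbalanced barycenters, and implicit steps with congestion for several species. On finite spaces with a positive feasible coupling, Theorem~\ref{thm:matched} covers all masses.

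For a Wasserstein gradient flow, $F_1$ fixes the first marginals and $F_2$ is a multiple of the energy. Once the mass constraint is included in $F_2$, Theorem~\ref{thm:main} applies to every convex lower semicontinuous energy, including nonlocal ones. Its bounds do not depend on the time step.

Unbounded and infinite costs are not treated here. In particular, the Wasserstein--Fisher--Rao cost is covered only on domains of diameter less than $\pi/2$.

\appendix
\section{Appendix}

\subsection{Reminders}\label{sec:reminders}
We use three published results.

\emph{Pr\'ekopa's theorem}~\cite{Prekopa}. If $f\ge0$ is log-concave on $\RR\times\RR^d$, then $t\mapsto\int f(t,x)\,\dd x$ is log-concave, the integral being with respect to Lebesgue measure.

\emph{Alexandrov's theorem}~\cite{EG}. A finite convex function on an open convex subset of $\RR^n$ has a second-order Taylor expansion at almost every point.

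\emph{Strong duality}~\cite[Theorem 3.2]{CPSV}. For proper convex lower semicontinuous $F_1,F_2$ and a bounded kernel, the Fenchel--Rockafellar theorem gives, in $\RR\cup\{\infty\}$,
\[
\inf J=\sup_{u,v\in L^\infty}-F_1^*(-u)-F_2^*(-v)-\eps\langle e^{(u\oplus v)/\eps}-1,K\rangle .
\]
If this dual objective is finite at $(u,v)$, then the pair $(e^{u/\eps},e^{v/\eps})$ is admissible, and its value $D$ lies between the dual objective and $\inf J$.

\subsection{Existence of the Iterates}\label{sec:existence}
Each $F_i$ has a continuous affine minorant, and the entropy is superlinear. So the sublevel sets of $J$ are uniformly integrable. They are also closed and convex, hence weakly compact in $L^1$. This gives the existence of $r^\star$, and strict convexity gives its uniqueness.

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
The argument is that of Csisz\'ar~\cite{Csiszar}. The function $z=\Kk b$ lies between two positive constants, and $\Dd_1$ contains $(r^0)^X$. As above, $s=\prox_{F_1}(z)$ exists, is unique and belongs to $\Dd_1$. So $a=s/z$ and $s\log a$ are integrable, and $r^X=s$.

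Let $s'\in\Dd_1$ and $s_t=s+t(s'-s)$ for $t\in(0,1]$. By minimality of $s$ and convexity of $F_1$,
\[
F_1(s')-F_1(s)+\eps\,\frac{\KL(s_t|z)-\KL(s|z)}t\ge0 .
\]
The integrand of the difference quotient is integrable for $t=1$. As $t\downarrow0$, it decreases to $(s'-s)\log a$, which is $-\infty$ where $s=0<s'$. By monotone convergence, this limit is integrable and
\[
F_1(s')+\eps\langle\log a,s'\rangle\ge F_1(s)+\eps\langle\log a,s\rangle .
\]
In particular $s>0$ almost everywhere on $\{s'>0\}$. Taking $s'=(r^0)^X$ shows that the components of $a$ are nonzero. Hence $a$ is admissible and $G_1(s)=0$.
\end{proof}

\end{document}
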